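# How Accurate Is τ-Leaping? Sharp Error Analysis of Discrete Diffusion Models via a Calibrated Backward Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The τ-leaping scheme is a standard sampler for discrete diffusion models. Ren, Chen, Rotskoff and Ying proved that it reaches KL divergence $\epsilon$ in $\widetilde O(D^2/\epsilon)$ steps, where $D$ is the total jump rate of the forward process. For uniform noise on $[S]^d$, the best bound obtained since is $\widetilde O(d/\epsilon)$. Both results compare the sampler with the backward process on path space. We show that the output of the same sampler is more accurate than this comparison suggests. For symmetric translation-invariant rate matrices, and under the score bound of Ren et al., $\widetilde O(D/\sqrt\epsilon)$ steps suffice. For uniform noise and an arbitrary target, we need $\widetilde O(\min\{d/\epsilon,\,d\sqrt{S/\epsilon}\})$ steps in KL divergence. In total variation we need $\widetilde O(d/\epsilon)$ steps for every vocabulary size, in place of $\widetilde O(d/\epsilon^2)$. The learned score is only required to have small score entropy loss. We also prove lower bounds on the error of the output. On standard time grids, they match the total variation rate for every even $S$ and the KL rate for every fixed even $S$. They further show that no grid improves on $d/\epsilon$ in KL divergence when the vocabulary is large.

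## 1 Introduction

Discrete diffusion models generate text, graphs and biological sequences by reversing a Markov chain that turns data into noise (Austin et al., 2021; Campbell et al., 2022; Lou et al., 2024). The reversed chain is often simulated by τ-leaping (Gillespie, 2001). This scheme evaluates the learned score once per step and holds all jump rates fixed until the next step, so its cost is the number of steps.

Ren et al. (2025a, Theorem 4.7) gave the first KL guarantee for τ-leaping. With horizon $T$, step parameter $\kappa$, score error $\epsilon_{\rm sc}$ and modified log-Sobolev constant $\rho$, their bound is of order
$$
e^{-\rho T}\log|\mathbb X|+\epsilon_{\rm sc}+D^2\kappa T .
$$
They raised the question of a linear dependence on the dimension. Dmitriev et al. (2026a) answered it for uniform noise on $[S]^d$, replacing the last term by $d\kappa\log(S/\kappa)$. Both proofs bound the divergence between two path measures. That divergence is generally of first order in $\kappa$, and Pinsker's inequality then gives only $\sqrt{d\kappa}$ in total variation (TV).

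Only the endpoint of the path is returned, so the sampler may be compared with any process that has the correct marginals. We construct such a process whose rates depend on the state at the start of the step, as the rates of τ-leaping do. It is much closer to the sampler than the backward process is. It is used only in the analysis, and the algorithm is unchanged.

### 1.1 Contributions

- **A second-order KL bound.** For translation-invariant rate matrices, we replace $D^2\kappa T$ by $D^2\kappa^2\log(1/\kappa)$ (Theorem 4.4). We need no continuity assumption on the score, no bound on the learned score, and no early stopping. Without translation invariance, a quadratic dependence of the step count on $D$ can be necessary (Remark 4.6).
- **Improved rates for uniform noise.** For every target on $[S]^d$, the discretization error is $\widetilde O(d\kappa)$ in TV and $\widetilde O(\min\{d\kappa,Sd^2\kappa^2\})$ in KL (Corollary 4.5).
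- **Lower bounds on the output error.** The TV error can be of order $d\kappa$ already on $\{0,1\}^d$ (Theorem 4.7). For large vocabularies, the KL error can be of order $d/N$ on every grid with $N$ steps (Theorem 4.8).

The table lists the number of τ-leaping steps for uniform noise, up to logarithmic factors and the score error.

| | KL $\le\epsilon$ | TV $\le\epsilon$ |
|---|---|---|
| Ren et al. (2025a), $S$ fixed | $d^2/\epsilon$ | $d^2/\epsilon^2$ |
| Liang et al. (2025) | $d^2S/\epsilon$ | $d^2S/\epsilon^2$ |
| Dmitriev et al. (2026a) | $d/\epsilon$ | $d/\epsilon^2$ |
| **This paper** | $\min\{d/\epsilon,\ d\sqrt{S/\epsilon}\}$ | $d/\epsilon$ |

### 1.2 Related Works

**Theory of Discrete Diffusion Models.** Campbell et al. (2022) bounded the TV error of τ-leaping with quadratic dependence on $d$, assuming uniform accuracy of the learned rates. Conforti et al. (2025) obtained linear dependence on $d$ for masked and random walk dynamics. The closest work is Dmitriev et al. (2026a), whose martingale separation of the approximation and discretization errors we use. Their lower bound, which is linear in $d$, concerns the path-space divergence.

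For masked diffusion, Liang et al. (2026a) proved matching bounds of order $d/\epsilon$ in TV, under an $L^1$ score error. Their argument uses the independence of the unmasking times from the data, a property specific to masking.

Other guarantees change the sampler. They cover uniformization (Chen & Ying, 2024), higher-order and corrected schemes (Ren et al., 2025b; Wan et al., 2026), Gibbs correctors (Liang et al., 2026b), and a sampler adapted to the dual total correlation (Dmitriev et al., 2026b). Our upper and lower bounds concern τ-leaping itself.

**Theory of Continuous Diffusion Models.** For Gaussian noise, Li & Yan (2024) proved the TV rate $d/N$. Jain & Zhang (2025) and Jiao et al. (2025) obtained second-order KL bounds from a process with exact marginals, made of a probability flow step and a noising step. We take the general strategy from them, but a deterministic flow is not available on a finite space. Conditioning a frozen drift on the current state to gain an order appears in Mou et al. (2022).

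**Processes with Prescribed Marginals.** Our construction inverts a Markovian projection (Gyöngy, 1986). Dividing an intensity by its conditional expectation is the calibration device of stochastic local intensity models (Alfonsi et al., 2013; Larsson & Long, 2024). What we add is its application to τ-leaping and the estimate of its entropy cost.

## 2 Preliminaries

In this section we fix the model and recall the path-space error bound. The symbol $\lesssim$ hides universal constants, and $U$ denotes the uniform distribution.

### 2.1 Discrete Diffusion Models

The τ-leaping update adds jumps together, so it requires a group structure (Ren et al., 2025a, Appendix A.4). Let $\mathbb X$ be a finite abelian group. The forward process $X_t$ starts from the target $p_0$ and jumps from $x$ to $x+g$ at rate $\pi(g)=\pi(-g)$. We assume that $\pi(0)=0$ and that the support of $\pi$ generates $\mathbb X$. Sums and maxima over $g$ run over this support. Put $D=\sum_g\pi(g)$. The law $p_t$ of $X_t$ solves
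$$
\partial_tp_t=\Delta p_t,\qquad \Delta f(x)=\sum_g\pi(g)\big(f(x+g)-f(x)\big).
$$
*Uniform noise* on $[S]^d$ is the case $\mathbb X=\mathbb Z_S^d$ with $\pi(ce_i)=1/S$ for $c\neq0$.

The score is $s_t(x,g)=p_t(x+g)/p_t(x)$. The *backward process* is $X_t$ read from $t=T$ down to $t=0$. It jumps by $g$ at rate $\pi(g)s_t(x,g)$. We label it by forward time.

### 2.2 τ-Leaping

Fix a grid $0=t_0<\dots<t_N=T$ with $h_k=t_k-t_{k-1}$, and positive estimates $\widehat s_k$ of $s_{t_k}$.

> **Algorithm 1 (τ-Leaping).** Draw $y_N\sim U$. For $k=N,\dots,1$, set
> $$y_{k-1}=y_k+\sum_g g\cdot\mathrm{Poisson}\big(h_k\pi(g)\widehat s_k(y_k,g)\big),$$
> with independent Poisson variables. Return $y_0$, whose law is denoted by $\widehat q$.

The *interpolating process* jumps by $g$ at rate $\pi(g)\widehat s_k(y_k,g)$ throughout step $k$. It agrees with Algorithm 1 at the grid points.

### 2.3 Error Analysis on Path Space

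Let $\ell(a,b)=a\log(a/b)-a+b$. The score entropy loss is
$$
\epsilon_{\rm sc}=\sum_{k=1}^N\epsilon_k,\qquad
\epsilon_k=h_k\,\mathbb E\sum_g\pi(g)\,\ell\big(s_{t_k}(X_{t_k},g),\widehat s_k(X_{t_k},g)\big).
$$
Define
$$
\Phi(t)=\mathbb E\sum_g\pi(g)\,s_t(X_t,g)\log s_t(X_t,g),\qquad
\mathcal E_k=\int_{t_{k-1}}^{t_k}\big(\Phi(t)-\Phi(t_k)\big)\,dt .
$$
The function $\Phi$ is nonnegative because $\mathbb E s_t(X_t,g)=1$, and it is nonincreasing by Lemma A.2. Comparing the backward and interpolating processes gives
$$
D_{\rm KL}(p_0\|\widehat q)\le D_{\rm KL}(p_T\|U)+\epsilon_{\rm sc}+\sum_k\mathcal E_k. \tag{2.1}
$$
The three terms are the truncation, approximation and discretization errors. Their sum equals the divergence between the two path measures (Appendix A.4), so improving (2.1) requires a different comparison.

## 3 The Calibrated Backward Process

In this section we construct the comparison process and state an error bound for arbitrary grids. Proofs are in Appendix A. Put
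$$
L_k=\max_{x,g}s_{t_k}(x,g)\ge1,\qquad
\Lambda_k=\max_{t\in[t_{k-1},t_k]}\max_x\sum_g\pi(g)s_t(x,g)\ge D,
$$
with the convention $\Lambda_1=\infty$.

### 3.1 Construction

Fix a step $k$ with $h_k\Lambda_k\le1/8$. For $u\in[0,h_k]$, write $p^u=p_{t_k-u}$ and $s^u=s_{t_k-u}$.

**Definition 3.1 (Calibrated Process).** For $M\in\{4,\infty\}$, let
$$
a(x,y,g)=\min\{s^0(x,g),\,Ms^0(y,g)\}.
$$
The *calibrated process* $(Y_u)_{0\le u\le h_k}$ starts from $Y_0\sim p^0$. When $(Y_0,Y_u)=(x,y)$, it jumps by $g$ at rate $\pi(g)\lambda_u(x,y,g)$, where
$$
\lambda_u(x,y,g)=a(x,y,g)\,\frac{s^u(y,g)}{\bar a_u(y,g)},\qquad
\bar a_u(y,g)=\mathbb E\big[a(Y_0,y,g)\mid Y_u=y\big]. \tag{3.1}
$$

For $M=\infty$, these are the frozen rates of τ-leaping, rescaled so that their mean given the current state is the true backward rate. The choice $M=4$ also removes large overshoots of the frozen score.

**Proposition 3.2 (Well-definedness and Marginals).** The calibrated process exists. For all $u$ and $y$,
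$$
Y_u\sim p^u,\qquad \mathbb P(Y_0\ne y\mid Y_u=y)\le2h_k\Lambda_k,\qquad \lambda_u\le2a .
$$

### 3.2 Change of Measure

Given its current state, the process has most likely not moved during the step. The rescaling in (3.1) is therefore small, which saves a factor of the step size.

**Proposition 3.3 (Cost of Calibration).** The calibrated process satisfies
$$
\int_0^{h_k}\mathbb E\sum_g\pi(g)\Big(\sqrt{s^0(Y_0,g)}-\sqrt{s^0(Y_u,g)}\Big)^2du\le11\,\mathcal E_k. \tag{3.2}
$$
Moreover, with $\lambda_u$ and $a$ evaluated at $(Y_0,Y_u,g)$,
$$
\int_0^{h_k}\mathbb E\sum_g\pi(g)\,\ell(\lambda_u,a)\,du\lesssim
\begin{cases}
h_k\Lambda_k\,\mathcal E_k,&M=4,\\
h_k\Lambda_kL_k\,\mathcal E_k,&M=\infty\text{ and }h_k\Lambda_kL_k\le1/8.
\end{cases} \tag{3.3}
$$

**Theorem 3.4 (Error Bound on an Arbitrary Grid).** Let $\epsilon_0=D_{\rm KL}(p_T\|U)+\epsilon_{\rm sc}$. For every target and every grid,
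$$
D_{\rm KL}(p_0\|\widehat q)\lesssim\epsilon_0+\sum_k(1\wedge h_k\Lambda_kL_k)\,\mathcal E_k,
$$
$$
\mathrm{TV}(p_0,\widehat q)\lesssim\Big(\epsilon_0+\sum_k(1\wedge h_k\Lambda_k)\,\mathcal E_k\Big)^{1/2}+\sum_k\mathcal E_k .
$$

## 4 Error Analysis of τ-Leaping

In this section we turn Theorem 3.4 into step counts and show when they are optimal.

### 4.1 Assumptions

**Assumption 4.1 (Rate Matrix).** The forward process is as in Section 2.1, with $D\ge1$. For some $\rho>0$, we have $D_{\rm KL}(p_t\|U)\le e^{-\rho t}D_{\rm KL}(p_0\|U)$ for all $t$.

The decay holds when the modified log-Sobolev constant is at least $\rho$ (Bobkov & Tetali, 2006), as Ren et al. (2025a) assume.

**Assumption 4.2 (Bounded True Score).** For all $t>0$, $x$ and $g$,
$$
s_t(x,g)\le L\,(1\vee t^{-1}),\qquad \sum_g\pi(g)s_t(x,g)\le\Lambda\,(1\vee t^{-1}).
$$

The first bound, with $L=O(1)$, is the condition on the true score in Ren et al. (2025a, Assumption 4.4). It implies the second with $\Lambda=LD$. We keep $\Lambda$ separate because it can be much smaller. Necessarily $L\ge1$ and $\Lambda\ge D$.

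**Assumption 4.3 (Time Grid).** For some $\kappa\in(0,1/2]$, we have $t_1=\kappa^2$ and $h_k\le\kappa(1\wedge t_{k-1})$ for $k\ge2$.

The *standard grid* takes equality, except possibly in the step ending at $T$. It has $N\lesssim\kappa^{-1}(T+\log\kappa^{-1})$ steps.

### 4.2 Upper Bounds

**Theorem 4.4 (Error Analysis of τ-Leaping).** Under Assumptions 4.1–4.3,
$$
D_{\rm KL}(p_0\|\widehat q)\lesssim e^{-\rho T}\log|\mathbb X|+\epsilon_{\rm sc}+\min\{D\kappa,\ L\Lambda D\kappa^2\}\log\frac L\kappa,
$$
$$
\mathrm{TV}(p_0,\widehat q)\lesssim\sqrt{e^{-\rho T}\log|\mathbb X|+\epsilon_{\rm sc}}+\Lambda\kappa\log\frac L\kappa .
$$
In particular, if $L=O(1)$ and $\epsilon_{\rm sc}\le\epsilon$, the standard grid with $T=\rho^{-1}\log(\epsilon^{-1}\log|\mathbb X|)$ achieves $D_{\rm KL}(p_0\|\widehat q)\lesssim\epsilon$ with
$$
N=\widetilde O\big((1+\rho^{-1})\,D/\sqrt\epsilon\big).
$$

For uniform noise, Assumptions 4.1 and 4.2 hold automatically.

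**Corollary 4.5 (Uniform Noise).** Let $d,S\ge2$ and let $p_0$ be any distribution on $[S]^d$. Under Assumption 4.3,
$$
D_{\rm KL}(p_0\|\widehat q)\lesssim e^{-T}d\log S+\epsilon_{\rm sc}+\min\{d\kappa,\ Sd^2\kappa^2\}\log\frac S\kappa,
$$
$$
\mathrm{TV}(p_0,\widehat q)\lesssim\sqrt{e^{-T}d\log S+\epsilon_{\rm sc}}+d\kappa\log\frac S\kappa .
$$
Thus $\widetilde O(\min\{d/\epsilon,d\sqrt{S/\epsilon}\})$ steps give KL error $O(\epsilon_{\rm sc}+\epsilon)$, and $\widetilde O(d/\epsilon)$ steps give TV error $O(\sqrt{\epsilon_{\rm sc}}+\epsilon)$.

**Remark 4.6 (Role of Translation Invariance).** Ren et al. allow general symmetric rate matrices, subject to a continuity assumption. We assume translation invariance instead, and it cannot simply be dropped. On $\mathbb Z_4$, put rate $1/4$ between all pairs of states and an additional rate $R$ between $0$ and $1$. Let $p_0=U$. Then $\rho\ge1$, all scores equal $1$, and the total rate is at most $R+1$. Yet with exact scores,
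$$
\mathrm{TV}(p_0,\widehat q)\gtrsim1\wedge R^2/N
$$
on every grid that has a point in $[1/2,1]$.

These three statements are proved in Appendix B.

### 4.3 Lower Bounds

Both results concern uniform noise and exact scores. They are proved in Appendix C.

**Theorem 4.7 (Sharpness in Dimension and Step Size).** There are universal constants $c,d_0,\kappa_0>0$ with the following property. Let $S$ be even, $d\ge d_0$ and $e^{-cd}\le\kappa\le\kappa_0$. Take any grid with $T\ge2$ whose steps meeting $[1/2,2]$ have lengths in $[\kappa/3,\kappa]$. Then some target on $[S]^d$ satisfies
$$
\mathrm{TV}(p_0,\widehat q)\gtrsim1\wedge d\kappa,\qquad D_{\rm KL}(p_0\|\widehat q)\gtrsim1\wedge d^2\kappa^2 .
$$

The theorem covers equally spaced grids and the standard grid with $T\ge3$, and all grids it covers have $N\ge1/\kappa$. On these grids, for $\epsilon$ not exponentially small in $d$, the worst-case number of steps is therefore $\widetilde\Theta(d/\epsilon)$ in TV. For fixed even $S$, it is $\widetilde\Theta(d/\sqrt\epsilon)$ in KL.

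**Theorem 4.8 (Large Vocabularies).** Let $d\ge2$ and $S\ge5000N$. There is a target on $[S]^d$ such that, on every grid with $N$ steps,
$$
\mathrm{TV}(p_0,\widehat q)\gtrsim1\wedge d/N,\qquad D_{\rm KL}(p_0\|\widehat q)\gtrsim d/N .
$$

Taking $d=2$ and $S=5000N$ shows that the factor $S$ in Corollary 4.5 cannot be replaced by a smaller power of $S$. The KL rate $d/\epsilon$ is optimal once $S$ exceeds a constant multiple of $d/\epsilon$.

## 5 Conclusion

Comparing τ-leaping with a calibrated process gives a KL error of second order in the step size and a TV error of first order. Both step counts are linear in the total jump rate, and only the usual training loss is required of the network.

Two questions remain open. We have not determined the joint dependence of the KL error on $d$ and $S$ when $1\ll S\ll d/\epsilon$. Also, for small vocabularies, our lower bound does not cover strongly irregular grids.

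## Appendix A. Proofs for the Calibrated Backward Process

### A.1 Preliminaries

**Lemma A.1.** For $a,b,c>0$, we have $(\sqrt a-\sqrt b)^2\le\ell(a,b)$. If $a\le2b$, then also
$$
\ell(a,b)\le6(\sqrt a-\sqrt b)^2,\qquad \ell(a,c)\lesssim\ell(a,b)+\ell(b,c).
$$

*Proof.* Applying $\log z\le z-1$ to $z=\sqrt{b/a}$ and to $z=a/b$ gives
$$
(\sqrt a-\sqrt b)^2\le\ell(a,b)\le(a-b)^2/b,
$$
which proves the first two claims. For the third, put $z=\log(b/c)$. Then $\ell(a,c)=\ell(a,b)+\ell(b,c)+(a-b)z$. Since $|a-b|\le b$,
$$
|(a-b)z|\le(a-b)^2/b+b\,(z^2\wedge|z|).
$$
Finally, $\ell(a,b)\ge(a-b)^2/(4b)$ by Taylor's theorem, and $\ell(b,c)=b(e^{-z}-1+z)\gtrsim b(z^2\wedge|z|)$. ∎

With $|\cdot|$ the Euclidean norm, define
$$
r_t(x)=\Big(\sqrt{\pi(g)s_t(x,g)}\Big)_g,\qquad
\Gamma_t(x)=\sum_g\pi(g)s_t(x,g)\,|r_t(x+g)-r_t(x)|^2 .
$$

**Lemma A.2.**

1. If $\partial_tf_t=\Delta f_t$, then $w_t=f_t/p_t$ satisfies
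$$
\partial_tw_t(x)=\sum_{g'}\pi(g')s_t(x,g')\big(w_t(x+g')-w_t(x)\big). \tag{A.1}
$$
Hence $w_t(X_t)$ is a martingale as $t$ decreases. This applies to $w_t=s_t(\cdot,g)$.
2. $\mathbb E\,\Gamma_t(X_t)\le-\Phi'(t)$.
3. For $t\in[t_{k-1},t_k]$ and $k\ge2$, we have $|\partial_tr_t(x)|^2\le\Lambda_k\Gamma_t(x)$.
4. Within step $k\ge2$, each of $p_t(x)$ and $s_t(x,g)$ varies by a factor of at most $e^{h_k\Lambda_k}$.

*Proof.* (1) The quotient rule gives (A.1). Its right side is the backward generator applied to $w_t$, which gives the martingale property. By translation invariance we may take $f_t=p_t(\cdot+g)$.

(2) The Bregman divergence of $z\log z$ is $\ell$. By (A.1) and Dynkin's formula,
$$
-\Phi'(t)=\mathbb E\sum_{g,g'}\pi(g)\pi(g')s_t(X_t,g')\,\ell\big(s_t(X_t+g',g),s_t(X_t,g)\big).
$$
Now apply Lemma A.1.

(3) We omit $t$. By (A.1) and Cauchy–Schwarz, $(\partial_ts(x,g))^2$ is at most
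$$
\Big[\sum_{g'}\pi(g')s(x,g')\big(\sqrt{s(x+g',g)}-\sqrt{s(x,g)}\big)^2\Big]
\Big[2\sum_{g'}\pi(g')s(x,g')\big(s(x+g',g)+s(x,g)\big)\Big].
$$
The group is abelian, so $s(x,g')s(x+g',g)=s(x,g)s(x+g,g')$. The second bracket is therefore at most $4\Lambda_ks(x,g)$. Multiply by $\pi(g)/(4s(x,g))$ and sum over $g$.

(4) We have $\partial_t\log p_t(x)=\sum_g\pi(g)s_t(x,g)-D\in[-D,\Lambda_k-D]$. This interval contains $0$ and has length $\Lambda_k$. ∎

In the next two subsections we write $h=h_k$.

### A.2 Proof of Proposition 3.2

We construct the joint law $\nu_u(x,y)$ of $(Y_0,Y_u)$. Define
$$
\bar a_u(y,g)=\frac1{p^u(y)}\sum_x\nu_u(x,y)\,a(x,y,g),
$$
and let $\lambda_u=a\,s^u/\bar a_u$ as in (3.1). Consider the finite system
$$
\partial_u\nu_u(x,y)=\sum_g\pi(g)\big[\nu_u(x,y-g)\lambda_u(x,y-g,g)-\nu_u(x,y)\lambda_u(x,y,g)\big],
$$
with $\nu_0(x,y)=p^0(x)\mathbf 1_{x=y}$. Its right side is locally Lipschitz where all $\bar a_u$ are positive, so there is a maximal solution in that region. This solution satisfies the forward equation for the nonnegative rates $\pi\lambda_u$. It is thus the joint law of a process with those rates.

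By construction,
$$
\sum_x\nu_u(x,y)\lambda_u(x,y,g)=p^u(y)s^u(y,g)=p^u(y+g). \tag{A.2}
$$
Summing the system over $x$ gives $\partial_u\sum_x\nu_u(x,y)=-\Delta p^u(y)=\partial_up^u(y)$. Hence $Y_u\sim p^u$, and $\bar a_u$ is the conditional expectation in (3.1).

By (A.2), the total flow into $y$ at time $w$ is $Dp^w(y)$. Lemma A.2(4) gives
$$
\sum_{x\ne y}\nu_u(x,y)\le D\int_0^up^w(y)\,dw\le2h\Lambda_k\,p^u(y)\le\tfrac14p^u(y).
$$
Since $a(y,y,g)=s^0(y,g)$, it follows that $\bar a_u\ge\frac34s^0$. The solution therefore stays in a compact subset of the region and extends to $[0,h]$. Finally, $s^u/\bar a_u\le\frac43e^{1/8}\le2$. ∎

### A.3 Proof of Proposition 3.3

Write $r^u=r_{t_k-u}$, $\Gamma^u=\Gamma_{t_k-u}$ and $F(u)=\Phi(t_k-u)-\Phi(t_k)$. Then $\int_0^hF(u)\,du=\mathcal E_k$. By Lemma A.2(2), $\int_0^u\mathbb E\,\Gamma^w(Y_w)\,dw\le F(u)$.

**Step 1: motion of the score.** Let $V=r^u(Y_u)-r^0(Y_0)$ and $H(u)=\mathbb E|V|^2$. Between jumps, Lemma A.2(3) gives
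$$
\partial_u|V|^2=2\langle V,\partial_ur^u(Y_u)\rangle\le\Lambda_k|V|^2+\Gamma^u(Y_u).
$$
A jump by $g$ increases $|V|^2$ by at most $|V|^2+2|r^u(Y_u+g)-r^u(Y_u)|^2$. For the first term, we use that the total jump rate is at most $2\Lambda_k$, since $\lambda_u\le2s^0(Y_0,\cdot)$. For the second, we use (A.2). Thus
$$
H'\le3\Lambda_kH+3\,\mathbb E\,\Gamma^u(Y_u),
$$
and Grönwall's inequality gives $H(u)\le3e^{3/8}F(u)\le5F(u)$.

By Lemma A.2(3) and (4),
$$
\mathbb E|r^u(Y_u)-r^0(Y_u)|^2\le h\int_0^u\mathbb E_{p^u}|\partial_wr^w|^2\,dw\le2h\Lambda_kF(u). \tag{A.3}
$$
Combining the two bounds gives
$$
\mathbb E|r^0(Y_u)-r^0(Y_0)|^2\le11F(u), \tag{A.4}
$$
and integrating proves (3.2).

**Step 2: averaging over the starting state.** The function $\ell$ is homogeneous of degree one, so
$$
\mathbb E[\ell(\lambda_u,a)\mid Y_u=y]=\ell\big(s^u(y,g),\bar a_u(y,g)\big).
$$
Since $s^u\le2\bar a_u$, Lemma A.1 gives, at $(y,g)$,
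$$
\ell(s^u,\bar a_u)\lesssim\big(\sqrt{s^u}-\sqrt{s^0}\big)^2+\frac{(\bar a_u-s^0)^2}{s^0}. \tag{A.5}
$$
Define
$$
J=\sup_{u,y,g}\frac{\mathbb E[a(Y_0,y,g)\mathbf 1_{Y_0\ne y}\mid Y_u=y]}{s^0(y,g)} .
$$
The difference $a(Y_0,y,g)-s^0(y,g)$ vanishes when $Y_0=y$. Also, $a(Y_0,y,g)$ lies between $s^0(Y_0,g)$ and $s^0(y,g)$. Factor the difference as $(\sqrt a-\sqrt{s^0})(\sqrt a+\sqrt{s^0})\mathbf 1_{Y_0\ne y}$. Conditional Cauchy–Schwarz and Proposition 3.2 then give
$$
\frac{(\bar a_u-s^0)^2}{s^0}(y,g)\le2(J+2h\Lambda_k)\,
\mathbb E\Big[\big(\sqrt{s^0(Y_0,g)}-\sqrt{s^0(y,g)}\big)^2\,\Big|\,Y_u=y\Big].
$$
By (A.3)–(A.5), the left side of (3.3) is $\lesssim(h\Lambda_k+J)\mathcal E_k$.

**Step 3: bounding $J$.** If $M=4$, then $J\le8h\Lambda_k$ by Proposition 3.2.

Let $M=\infty$ and $h\Lambda_kL_k\le1/8$. The rate of a jump by $g$ is at most $2L_k\pi(g)$. Summing over jump sequences gives, for $x\ne y$,
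$$
\nu_u(x,y)\le p^0(x)\sum_{j\ge1}\frac{(2L_kh)^j}{j!}\,\pi^{*j}(y-x),
$$
where $*$ denotes convolution. Multiply by $s^0(x,g)=p^0(x+g)/p^0(x)$ and sum over $x$. Since $\pi*p^0\le\Lambda_kp^0$ pointwise,
$$
\sum_{x\ne y}\nu_u(x,y)s^0(x,g)\le\sum_{j\ge1}\frac{(2L_kh)^j}{j!}(\pi^{*j}*p^0)(y+g)\le\big(e^{2h\Lambda_kL_k}-1\big)p^0(y+g).
$$
Dividing by $p^u(y)s^0(y,g)\ge e^{-1/8}p^0(y+g)$ gives $J\lesssim h\Lambda_kL_k$. ∎

### A.4 Proof of Theorem 3.4

A jump process with bounded positive predictable rates $\pi(g)b(g)$ has path density
$$
(\text{initial mass})\times\prod_{\text{jumps}}\pi(g)b(g)\times\exp\Big(-\int\sum_g\pi(g)b(g)\Big). \tag{A.6}
$$
Consequently, the KL divergence between processes with rates $\pi b$ and $\pi b'$ is the divergence of their initial laws plus $\mathbb E\int\sum_g\pi(g)\ell(b,b')$. The expectation is under the first process (cf. Ren et al., 2025a, Theorem 3.3 and Corollary 3.4).

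The backward rates may be unbounded near $t=0$. We therefore stop all processes at a time $\delta\in(0,t_1)$ and let $\delta\downarrow0$ at the end. This is justified by continuity of the marginals and lower semicontinuity of KL, and we suppress $\delta$ below.

Let $\widehat{\mathbb P}$ be the law of the interpolating process. We build a law $\widetilde{\mathbb P}$ that starts from $p_T$ and uses, in each step, either the backward process or a calibrated process. Both choices have the marginals $p_t$, so the terminal law is $p_0$.

**Steps using the backward process.** Put $b=s_t(X_t,g)$, $b_0=s_{t_k}(X_{t_k},g)$ and $\widehat b=\widehat s_k(X_{t_k},g)$. By Lemma A.2(1), $\mathbb E[b\mid X_{t_k}]=b_0$. Hence
$$
\mathbb E\,\ell(b,\widehat b)=\mathbb E[b\log b-b_0\log b_0]+\mathbb E\,\ell(b_0,\widehat b).
$$
Such a step contributes exactly $\mathcal E_k+\epsilon_k$ to the KL divergence. Using it for every $k$ gives (2.1).

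**KL bound.** Use the calibrated process with $M=\infty$ whenever $h_k\Lambda_kL_k\le1/8$. In such a step, $a=s_{t_k}(Y_0,g)$ and $\lambda_u\le2a$. Lemma A.1 gives
$$
\ell(\lambda_u,\widehat s_k)\lesssim\ell(\lambda_u,a)+\ell(a,\widehat s_k).
$$
By (3.3), the step contributes $\lesssim h_k\Lambda_kL_k\mathcal E_k+\epsilon_k$. Sum over all steps and apply the data-processing inequality.

**TV bound.** Use the calibrated process with $M=4$ whenever $h_k\Lambda_k\le1/8$. In such a step, abbreviate $\widehat b=\widehat s_k(Y_0,g)$ and $b_0=s^0(Y_0,g)$, and split
$$
\widehat b=b_1+b_2,\qquad b_1=\widehat b\,a/b_0,\qquad b_2\ge0 .
$$
In the other steps, put $b_1=\widehat b$ and $b_2=0$. Let $\mathbb P_1$ start from $U$ and have rates $\pi b_1$.

By homogeneity, $\ell(a,b_1)=(a/b_0)\,\ell(b_0,\widehat b)\le\ell(b_0,\widehat b)$. The preceding argument therefore gives
$$
D_{\rm KL}(\widetilde{\mathbb P}\|\mathbb P_1)\lesssim\epsilon_0+\sum_k(1\wedge h_k\Lambda_k)\mathcal E_k. \tag{A.7}
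$$

If $b_2>0$, then $b_0>4s^0(Y_u,g)$, and so
$$
b_2\le2\big(\sqrt{\widehat b}-\sqrt{b_0}\big)^2+2b_0\le2\ell(b_0,\widehat b)+8\big(\sqrt{b_0}-\sqrt{s^0(Y_u,g)}\big)^2 .
$$
By (3.2), the path functional $R=\int\sum_g\pi(g)b_2$ satisfies $\widetilde{\mathbb E}R\lesssim\epsilon_{\rm sc}+\sum_k\mathcal E_k$.

Formula (A.6) shows that $d\widehat{\mathbb P}\ge e^{-R}\,d\mathbb P_1$. Since $(1-ze^{-R})_+\le(1-z)_++R$ for $z\ge0$,
$$
\mathrm{TV}(\widetilde{\mathbb P},\widehat{\mathbb P})=\widetilde{\mathbb E}\Big(1-\frac{d\widehat{\mathbb P}}{d\widetilde{\mathbb P}}\Big)_+\le\mathrm{TV}(\widetilde{\mathbb P},\mathbb P_1)+\widetilde{\mathbb E}R .
$$
Apply Pinsker's inequality to (A.7), and then data processing. We may assume $\epsilon_{\rm sc}\le1$, so the term $\epsilon_{\rm sc}$ is absorbed into $\sqrt{\epsilon_0}$. ∎

## Appendix B. Proofs of the Results in Section 4.2

**Proof of Theorem 4.4.** The truncation error is at most $e^{-\rho T}\log|\mathbb X|$. Since $\mathbb Es_t(X_t,g)=1$, Assumption 4.2 gives $\Phi(t)\le D\log(L/t)$ for $t\le1$. Thus
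$$
\Phi(t_1)\lesssim D\log\frac L\kappa,\qquad
\mathcal E_1\le\int_0^{\kappa^2}D\log\frac Lt\,dt\lesssim D\kappa^2\log\frac L\kappa .
$$
For $k\ge2$, monotonicity gives $\mathcal E_k\le h_k(\Phi(t_{k-1})-\Phi(t_k))$. Assumptions 4.2 and 4.3 give
$$
h_k\le\kappa,\qquad h_k\Lambda_k\le\kappa\Lambda,\qquad h_kL_k\le\kappa L .
$$
The sums telescope:
$$
\sum_{k\ge2}\mathcal E_k\le\kappa\Phi(t_1),\qquad
\sum_{k\ge2}h_k\Lambda_k\mathcal E_k\le\Lambda\kappa^2\Phi(t_1),\qquad
\sum_{k\ge2}h_k\Lambda_kL_k\mathcal E_k\le L\Lambda\kappa^2\Phi(t_1).
$$
Insert these bounds in Theorem 3.4, using $L\ge1$ and $\Lambda\ge D\ge1$. For the step count, take $\Lambda=LD$ and $\kappa=\widetilde\Theta(\sqrt\epsilon/D)$. ∎

**Proof of Corollary 4.5.** By time $t$, each coordinate has independently been resampled uniformly with probability $1-e^{-t}$. Hence $p_t(x_i\mid x_{-i})\ge(1-e^{-t})/S$, and
$$
s_t(x,g)\le\frac S{1-e^{-t}},\qquad
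\sum_g\pi(g)s_t(x,g)\le\sum_{i=1}^d\frac1{S\,p_t(x_i\mid x_{-i})}\le\frac d{1-e^{-t}} .
$$
We may take $L=2S$ and $\Lambda=2d$, and we have $1\le D\le d$. Entropy decay with $\rho=1$ holds for one coordinate by convexity, and it tensorizes (Bobkov & Tetali, 2006). Apply Theorem 4.4. ∎

**Proof of Remark 4.6.** From $x$, the scheme adds $y-x$ a Poisson number of times for each $y$, with mean $h_k$ times the rate from $x$ to $y$. The rates $1/4$ resample the state uniformly with probability $1-e^{-h_k}$. The additional rate moves a state in $\{0,1\}$ to $\{2,3\}$ with probability
$$
r_k=\mathbb P\big(\mathrm{Poisson}(Rh_k)\equiv2\text{ or }3\bmod4\big)\gtrsim1\wedge R^2h_k^2 .
$$
So $z_k=\frac12-\mathbb P(y_k\in\{0,1\})$ satisfies $z_N=0$ and
$$
z_{k-1}=e^{-h_k}\big(r_k/2+(1-r_k)z_k\big).
$$
If $t_j\in[1/2,1]$, this gives $z_0\ge(2e)^{-1}\big(1-\prod_{k\le j}(1-r_k)\big)$. The claim follows from $\sum_{k\le j}h_k^2\ge1/(4N)$. ∎

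## Appendix C. Proofs of the Lower Bounds in Section 4.3

### C.1 Proof Sketch and Notation

The target for Theorem 4.7 is a mixture of the uniform distribution and a random code. Related random targets appear in the query lower bounds of Xun & Price (2026) and Chen & Wang (2026). We show that τ-leaping gives too much weight to the uniform component. Lemma C.1 identifies the leading term of this bias, Lemma C.2 shows that it is of order $d\kappa$, and Section C.4 controls the steps outside $[1/2,2]$.

We first work on $\mathbb Z_2^n$, where each coordinate flips at rate $1/2$. Put $\eta=n\kappa$, and assume that $\eta\le\eta_0$ for a small universal constant $\eta_0$. Let $t_a$ be the last grid point at most $1/2$, and $t_b$ the first at least $2$. Then $[t_a,t_b]\subset[1/4,3]$. Write $\lfloor t\rfloor$ and $\lceil t\rceil$ for the endpoints of the step containing $t$.

Let $\nabla_if(x)=f(x+e_i)-f(x)$, and regard $s_t(x)$ as a vector with entries $s_{t,i}(x)=s_t(x,e_i)$. The transition density with respect to $U$ is
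$$
K_t(x)=\prod_{i=1}^n\big(1+e^{-t}(-1)^{x_i}\big).
$$
Therefore $\theta_t^{-1}\le s_{t,i}\le\theta_t$, where $\theta_t=(1+e^{-t})/(1-e^{-t})$.

We consider targets $p_0\propto f_0$ with $f_0\ge1$. Put $f_t=e^{t\Delta}f_0$ and $v_t=1/f_t\in(0,1]$. The function $v_t$ satisfies (A.1), and $\mathbb E_{p_t}v_t$ is constant in $t$. Define
$$
\zeta_t=(\partial_t+\Delta)s_t=\frac12\sum_j(1+s_{t,j})\nabla_js_t,
$$
$$
\Psi(t)=\frac12\mathbb E_{p_t}\langle\zeta_t,\nabla v_t\rangle,\qquad
B=\int_{t_a}^{t_b}(t-\lfloor t\rfloor)\Psi(t)\,dt .
$$

### C.2 First-Order Expansion

**Lemma C.1.** On $[t_a,t_b]$, let $\mathbb P$ be the law of the backward process. Let $\mathbb Q$ be the law of the interpolating process with exact scores, started from $p_{t_b}$. Put $W=d\mathbb Q/d\mathbb P$. Then
$$
\|W-1\|_2\lesssim\sqrt\eta,\qquad|B|\lesssim\eta,\qquad
\big|\mathbb E_{\mathbb Q}v_{t_a}(X_{t_a})-\mathbb E_{p_{t_a}}v_{t_a}-B\big|\lesssim\eta^{7/6}.
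$$

*Proof.* Unmarked expectations and norms are under $\mathbb P$, and unmarked integrals are over $[t_a,t_b]$. On this interval, all scores are bounded above and below by positive constants. Put $\sigma_t=s_t(X_t)$ and $G_t=\nabla v_t(X_t)$, and define
$$
V_1=\int|\sigma_{\lceil t\rceil}-\sigma_t|^2dt,\qquad V_2=\int|G_t|^2dt .
$$

**Step 1: moments.** The backward martingale $\sigma_t$ satisfies $|\sigma_t|^2\lesssim n$. Its quadratic variation gives $\int\mathbb E_{p_t}\sum_j|\nabla_js_t|^2dt\lesssim n$. By (A.1) and Cauchy–Schwarz,
$$
\int\mathbb E_{p_t}\big(|\partial_ts_t|^2+|\zeta_t|^2\big)\,dt\lesssim n^2. \tag{C.1}
$$

Condition on the backward path down to any time. The expected remaining part of $V_2$ is $O(1)$, because $|G_t|^2$ is comparable to the quadratic variation rate of the bounded martingale $v_t(X_t)$. The expected remaining part of $V_1$ is $O(\eta)$. Indeed, the current step contributes $O(n\kappa)$, and the later steps together contribute $O(n\kappa)$ by orthogonality of the increments of $\sigma$.

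If an integral $V$ of a nonnegative adapted process has all these conditional remainders at most $c$, then $\mathbb EV^j\le j!\,c^j$. This is Kac's moment bound, obtained by expanding $V^j$ over ordered times. Hence
$$
\|V_1\|_4\lesssim\eta,\qquad\|V_2\|_4\lesssim1,\qquad\mathbb Ee^{CV_1}\le1+O(\eta) \tag{C.2}
$$
for any fixed $C$, once $\eta_0$ is small. Cauchy–Schwarz and (C.1) now give $|B|\lesssim\kappa n=\eta$.

**Step 2: the likelihood ratio.** The ratios between the rates of $\mathbb Q$ and $\mathbb P$ are $R_i=\sigma_{\lceil t\rceil,i}/\sigma_{t,i}$. Let $W'$ be the likelihood ratio obtained by using $R_i^4$ in place of $R_i$, so that $\mathbb EW'=1$. By (A.6),
$$
W^4=W'\exp\Big(\frac12\int\sum_i\sigma_{t,i}\big(R_i^4-1-4(R_i-1)\big)dt\Big)\le W'e^{CV_1}.
$$
Thus $\mathbb EW^2\le(\mathbb Ee^{CV_1})^{1/2}\le1+O(\eta)$, which proves the first claim.

**Step 3: replacing $\mathbb Q$ by $\mathbb P$.** Dynkin's formula and (A.1) give
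$$
\mathbb E_{\mathbb Q}v_{t_a}(X_{t_a})-\mathbb E_{p_{t_a}}v_{t_a}=\mathbb E[WZ],\qquad
Z=\frac12\int\langle\sigma_{\lceil t\rceil}-\sigma_t,G_t\rangle\,dt .
$$
Since $|Z|\le\sqrt{V_1V_2}$, we have $\|Z\|_4\lesssim\sqrt\eta$.

Let $E_t$ be the event of a jump in $(t,\lceil t\rceil]$. The forward process jumps at rate $n/2$, so $\mathbb P(E_t\mid X_t)\le\eta$. Off $E_t$, we have $\sigma_{\lceil t\rceil}-\sigma_t=\int_t^{\lceil t\rceil}(\partial_ws_w)(X_w)\,dw$. By (C.1) and (C.2),
$$
\mathbb E\int|G_t|^2\mathbf 1_{E_t}\,dt\lesssim\eta,\qquad
\mathbb E\int|\sigma_{\lceil t\rceil}-\sigma_t|^2\mathbf 1_{E_t^c}\,dt\lesssim\kappa^2n^2=\eta^2 .
$$
Applying Cauchy–Schwarz separately on $E_t$ and $E_t^c$ gives $\|Z\|_1\lesssim\eta$. By interpolation,
$$
\|Z\|_2\le\|Z\|_1^{1/3}\|Z\|_4^{2/3}\lesssim\eta^{2/3}.
$$
Therefore $|\mathbb E[(W-1)Z]|\lesssim\eta^{7/6}$.

**Step 4: the main term.** Let $\iint$ denote integration over pairs $t<w$ in a common step. Dynkin's formula for the forward process and the definition of $B$ give
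$$
\mathbb EZ=\frac12\iint\mathbb E\langle\zeta_w(X_w),G_t\rangle,\qquad
B=\frac12\iint\mathbb E\langle\zeta_w(X_w),G_w\rangle .
$$
Given either $X_t$ or $X_w$, a jump in $(t,w]$ has probability $O(\eta)$. By (A.1), $|\partial_tv_t|^2\lesssim n|\nabla v_t|^2$. Neighboring states have comparable probabilities, so $\mathbb E_{p_t}|\partial_t\nabla v_t|^2\lesssim n^2\,\mathbb E|G_t|^2$. Splitting according to whether a jump occurs, we obtain
$$
\mathbb E|G_w-G_t|^2\lesssim\eta\,\mathbb E\big(|G_t|^2+|G_w|^2\big)+\kappa n^2\int_t^w\mathbb E|G_{w'}|^2\,dw' .
$$
It follows that $\iint\mathbb E|G_w-G_t|^2\lesssim\kappa\eta$. By (C.1), $\iint\mathbb E|\zeta_w(X_w)|^2\lesssim\kappa n^2$. Hence $|\mathbb EZ-B|\lesssim\eta^{3/2}$. ∎

### C.3 The Random Target

Let
$$
I(t)=\frac12\sum_\pm(1\pm e^{-t})\log(1\pm e^{-t}).
$$
This function is strictly decreasing, and $e^{-2t}/2\le I(t)<\log2$ for $t>0$. Let $\Pi$ be a Poisson process of pairs $(c,\beta)\in\mathbb Z_2^n\times(0,\infty)$ with intensity
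$$
U(dc)\,\frac{d\beta}{n\beta^2}\qquad\text{on}\quad e^{-nI(1)}\le\beta\le e^{-nI(3/2)} .
$$
Define
$$
f_t(x)=1+\sum_{(c,\beta)\in\Pi}\beta K_t(x+c),\qquad m=\sum_{(c,\beta)\in\Pi}\beta,\qquad p_t=\frac{f_t\,U}{1+m}.
$$
The total weight satisfies $\mathbb E_\Pi m\le1$ and $\mathrm{Var}_\Pi\,m\le1/n$.

**Lemma C.2.** For $n$ larger than a universal constant, $\mathbb E_\Pi B\gtrsim\eta$.

*Proof.* **Step 1: symmetrization.** Let $y=(y_0,y_1,y_2,y_3)$ be the values of $f_t$ at $x,\ x+e_i,\ x+e_j,\ x+e_i+e_j$. The definition of $\Psi$ reads
$$
(1+m)\Psi(t)=\frac14\sum_{i,j}\mathbb E_{x\sim U}\Big[(y_0y_3-y_1y_2)\Big(\frac1{y_0}+\frac1{y_2}\Big)\Big(\frac1{y_1}-\frac1{y_0}\Big)\Big].
$$
Averaging over the substitutions $x\mapsto x+e_i$ and $x\mapsto x+e_j$ gives $(1+m)\Psi(t)=\frac1{16}\sum_{i,j}\mathbb E_UF(y)$, where
$$
F(y)=(y_1y_2-y_0y_3)\Big(\frac1{y_0}+\frac1{y_3}-\frac1{y_1}-\frac1{y_2}\Big)\sum_{l=0}^3\frac1{y_l}.
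$$
For $i=j$ we have $y_0=y_3$ and $y_1=y_2$, so $F(y)\ge0$. By symmetry of $\Pi$,
$$
\mathbb E_\Pi[(1+m)\Psi(t)]\ge\frac{n-1}{16}\,g_n(t),\qquad g_n(t)=n\,\mathbb E_\Pi F(y), \tag{C.3}
$$
where $y$ is now taken at $x=0$ and $(i,j)=(1,2)$.

**Step 2: a compound Poisson limit.** Fix $t\in[1/4,3]$. A point $(c,\beta)$ adds $z\omega$ to $y$. Here $z=\beta K'$, where $K'$ is the product of the last $n-2$ factors of $K_t(c)$. The vector $\omega\in\mathbb R^4$ lists the product of the first two factors at the four corners. It is independent of $z$, takes four equally likely values, and has mean $\mathbf 1=(1,1,1,1)$.

Changing variables from $\beta$ to $z$ shows that the points $z$ have intensity $\gamma_n(z)\,dz/(nz^2)$, where
$$
\gamma_n(z)=\mathbb E_U\big[K'\,\mathbf 1\{nI(3/2)\le\log K'-\log z\le nI(1)\}\big]\in[0,1].
$$
Under the probability measure $K'\,dU$, the variable $\log K'$ is a sum of $n-2$ i.i.d. terms of mean $I(t)$. By the law of large numbers, $\gamma_n(z)\to\mathbf 1_{(1,3/2)}(t)$ for every $z>0$, provided $t\notin\{1,3/2\}$.

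Put $m_n=n^{-1}\int_0^1\gamma_n(z)z^{-1}dz$, so that $0\le m_n\le\mathbb E_\Pi m\le1$. Let $(y^\xi)_{0\le\xi\le1}$ start at $(1+m_n)\mathbf 1$, have drift $-m_n\mathbf 1$, and make the jumps $z\omega$ with the above intensity. Then $y^1$ has the law of $y$.

This process stays in the convex set of vectors whose entries are at least $1$ and whose ratios are at most $\theta_{1/4}^2$. The function $F$ is smooth and homogeneous of degree zero, so it and its first three derivatives are bounded on that set. Both $F$ and its gradient $F'$ vanish at multiples of $\mathbf 1$. Dynkin's formula gives
$$
g_n(t)=\int_0^1\!\!\int_0^\infty\mathbb E\Big[F(y^\xi+z\omega)-F(y^\xi)-z\mathbf 1_{z\le1}\langle F'(y^\xi),\omega\rangle\Big]\frac{\gamma_n(z)}{z^2}\,dz\,d\xi ,
$$
with $\omega$ independent of $y^\xi$. The bracket is $O(1\wedge z^2)$, so $|g_n(t)|\lesssim1$.

A jump with $z>1$ has probability at most $1/n$, and the compensated smaller jumps have variance $O(1/n)$. Hence $y^\xi-(1+m_n)\mathbf 1\to0$ in probability. By dominated convergence and homogeneity, for $t\notin\{1,3/2\}$,
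$$
g_n(t)-\frac{\mathbf 1_{(1,3/2)}(t)}{1+m_n}\,J_t\longrightarrow0,\qquad
J_t=\int_0^\infty\mathbb EF(\mathbf 1+z\omega)\,\frac{dz}{z^2}. \tag{C.4}
$$

**Step 3: positivity of $J_t$.** The function $F$ is invariant under the symmetries of the square. We may therefore take $\omega=(1-e^{-2t})(\theta,1,1,\theta^{-1})$, with $\theta=\theta_t$. Put $\vartheta=\theta+\theta^{-1}-2>0$. At $y=(1+\theta z,\,1+z,\,1+z,\,1+z/\theta)$, we have
$$
y_1y_2-y_0y_3=-\vartheta z,\qquad
\frac1{y_0}+\frac1{y_3}-\frac2{y_1}=\frac{\vartheta z(z-1)}{y_0y_1y_3}.
$$
Let $\Sigma(z)=\sum_l1/y_l$, which is strictly decreasing in $z$. Then
$$
J_t=(1-e^{-2t})\vartheta^2\int_0^\infty\psi(z)\Sigma(z)\,\frac{dz}z,\qquad
\psi(z)=\frac{z(1-z)}{(1+z)(1+\theta z)(1+z/\theta)} .
$$
Since $\psi(1/z)=-\psi(z)$, the integral equals
$$
\int_0^1\psi(z)\big(\Sigma(z)-\Sigma(1/z)\big)\frac{dz}z>0 .
$$
By continuity, $J_t\ge2c_0$ on $[1,3/2]$ for a universal $c_0>0$.

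**Step 4: integration in time.** By (C.4) and bounded convergence,
$$
\int_{1/4}^3\big(c_0\mathbf 1_{(1,3/2)}(t)-g_n(t)\big)_+\,dt\longrightarrow0 .
$$
The weight $t-\lfloor t\rfloor$ lies in $[0,\kappa]$. Its integral over $[1,3/2]$ is $\gtrsim\kappa$, because the steps there have length at least $\kappa/3$. Thus (C.3) gives $\mathbb E_\Pi[(1+m)B]\gtrsim\eta$ for large $n$, uniformly in the grid.

Since $|B|\lesssim\eta$ and $\mathrm{Var}_\Pi\,m\le1/n$, replacing $m$ by its mean changes this expectation by $O(\eta/\sqrt n)$. The claim follows. ∎

### C.4 Proof of Theorem 4.7

A τ-leaping step with all scores equal to $1$ preserves $U$. Coupling the Poisson variables shows that step $k$ with exact scores moves $U$ by at most
$$
\delta_k=h_k\,\mathbb E_U\sum_i|s_{t_k,i}-1|
$$
in TV. These errors add over consecutive steps. Since $f_t\ge1$, we have $|s_{t,i}-1|\le\theta_t\wedge|\nabla_if_t|$. Below, $c_1>0$ is a sufficiently small universal constant.

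**Steps above $t_b$.** Let $\chi=\|f_2-(1+m)\|_{L^2(U)}$. The variance formula for Poisson sums gives
$$
\mathbb E_\Pi\chi^2\le e^{-nI(3/2)}(1+e^{-4})^n .
$$
This is exponentially small, since $I(3/2)\ge e^{-3}/2>e^{-4}$. The spectral gap of $\Delta$ is $1$, so $\delta_k\le2n\chi h_ke^{-(t_k-2)}$ for $k>b$. Also, $\mathrm{TV}(p_{t_b},U)\le\chi$. The law $\widehat q_b$ of $y_b$ therefore satisfies
$$
\mathbb E_\Pi\mathrm{TV}(\widehat q_b,p_{t_b})\lesssim n\,\mathbb E_\Pi\chi\lesssim e^{-c_1n}. \tag{C.5}
$$

**Steps below $t_a$.** Let $\mathcal C$ be the set of codewords $c$ appearing in $\Pi$, and put $\varphi(x)=\mathbb P(y_0\in\mathcal C\mid y_a=x)$. Then
$$
\mathbb E_U\varphi\le2^{-n}|\mathcal C|+\sum_{k\le a}\delta_k,\qquad\mathbb E_\Pi|\mathcal C|\le e^{nI(1)} .
$$
For $\gamma\in(0,1)$ and $t\le1/2$,
$$
\mathbb E_U|s_{t,i}-1|\le2\theta_t^{1-\gamma}\,\mathbb E_U(f_t-1)^\gamma\le2\theta_t^{1-\gamma}\,\mathbb E_U(f_{1/2}-1)^\gamma,
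$$
where the second step is Jensen's inequality for the semigroup. By subadditivity of $z^\gamma$,
$$
\mathbb E_\Pi\mathbb E_U(f_{1/2}-1)^\gamma\le(1-\gamma)^{-1}e^{(1-\gamma)nI(1)}\,\mathbb E_UK_{1/2}^\gamma .
$$
The function $\gamma\mapsto n^{-1}\log\mathbb E_UK_{1/2}^\gamma$ does not depend on $n$. At $\gamma=1$, it vanishes and has derivative $I(1/2)>I(1)$. The last display is therefore exponentially small for a fixed $\gamma$ close to $1$.

Since $\theta_t$ is decreasing, $\sum_{k\le a}h_k\theta_{t_k}^{1-\gamma}\le\int_0^{1/2}\theta_t^{1-\gamma}dt<\infty$. We conclude that
$$
\mathbb E_\Pi\mathbb E_U\varphi\lesssim e^{-2c_1n}. \tag{C.6}
$$

**Overall bound.** We have $v_0=1$ outside $\mathcal C$. Hence
$$
\mathbb E[v_0(y_0)\mid y_a]\ge1-\varphi(y_a)\ge v_{t_a}(y_a)\big(1-\varphi(y_a)\big).
$$
Since $p_{t_a}v_{t_a}\le U$, Cauchy–Schwarz gives
$$
\mathbb E_{\mathbb Q}\big[(v_{t_a}\varphi)(X_{t_a})\big]\le\|W\|_2\,(\mathbb E_U\varphi)^{1/2}.
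$$
Using $\mathbb E_{p_0}v_0=\mathbb E_{p_{t_a}}v_{t_a}$ and Lemma C.1, we obtain
$$
\mathrm{TV}(p_0,\widehat q)\ge\mathbb E_{\widehat q}\,v_0-\mathbb E_{p_0}v_0
\ge B-C\eta^{7/6}-\mathrm{TV}(\widehat q_b,p_{t_b})-C(\mathbb E_U\varphi)^{1/2}.
$$
Average over $\Pi$ and apply Lemma C.2, (C.5) and (C.6). If $\eta_0$ is small, $n$ is large and $e^{-c_1n/2}\le\eta\le\eta_0$, then some realization of $\Pi$ has $\mathrm{TV}(p_0,\widehat q)\gtrsim\eta$.

**General $d$ and $S$.** Take $n=d\wedge\lfloor\eta_0/\kappa\rfloor$, where $\lfloor\cdot\rfloor$ is now the integer part. The conditions on $n$ and $\eta$ hold for suitable $c,d_0,\kappa_0$, and $\eta\gtrsim1\wedge d\kappa$.

Map $\mathbb Z_S^d$ onto $\mathbb Z_2^n$ by taking the parities of the first $n$ coordinates, and lift the target uniformly on the fibers. Odd increments of each coordinate have total forward rate $1/2$, so Algorithm 1 projects exactly to its binary version. Data processing gives the TV bound, and Pinsker's inequality gives the KL bound. ∎

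### C.5 Proof of Theorem 4.8

We use the event that two correlated coordinates are denoised in the same step, as in the masked lower bound of Liang et al. (2026a). Uniform diffusion can repair the resulting mismatch. To prevent this, we give mismatches a small probability under the target.

Let $\mathcal A=\{1,-1\}\subset\mathbb Z_S$ and $\alpha=1/(100N)$. On two coordinates, draw $\xi$ uniformly from $\mathcal A$. The target is $(\xi,\xi)$ with probability $1-\alpha$ and $(\xi,-\xi)$ with probability $\alpha$.

Under $p_t$, the law of one coordinate given the other is $(1-e^{-t})U+e^{-t}\mu$. Here $\mu$ is supported on $\mathcal A$, with $\mu(\pm1)\ge\alpha$. It is uniform on $\mathcal A$ if the other coordinate is outside $\mathcal A$. Thus, up to and including the first step in which a coordinate enters $\mathcal A$, the pair evolves as two independent copies of one-dimensional τ-leaping for the uniform target on $\mathcal A$.

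For this one-dimensional chain, let $w_k$ be the probability that its first visit to $\mathcal A$ results from step $k$. Let $w_0$ be the probability that it never visits $\mathcal A$. Outside $\mathcal A$, it has rate $1/S$ for every nonzero increment, plus a total rate $(e^{t_k}-1)^{-1}$ directed at $\mathcal A$. It therefore enters $\mathcal A$ in step $k$ with probability at most $2/S+h_k/(e^{t_k}-1)$.

The probability of starting in $\mathcal A$, or of first entering it in a step with $t_k>2$, is thus at most
$$
\frac{2(N+1)}S+\int_0^\infty\frac{dt}{e^{t\vee2}-1}<0.001+0.46<\frac12 .
$$
By Cauchy–Schwarz,
$$
\sum_{k\ge0:\ t_k\le2}w_k^2\ge\frac1{4(N+1)}\ge\frac1{8N}.
$$

Suppose that both coordinates first enter $\mathcal A$ in the same step $k$, with $t_k\le2$. By reflection symmetry, they disagree with probability $1/2$. At times $t\le2$, the total jump rate from a state in $\mathcal A^2$ is at most $2e^2/(S\alpha)<0.3$. So with probability at least $e^{-0.6}>1/2$, the pair does not move again.

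Call a pair *bad* if it is neither $(1,1)$ nor $(-1,-1)$. Including the case in which neither coordinate ever enters $\mathcal A$, the output is bad with probability
$$
\beta\ge\frac1{32N}\ge3\alpha .
$$
Under the target, the pair is bad with probability $\alpha$.

Now take $j=\lfloor d/2\rfloor$ independent pairs, and make any remaining coordinate uniform and independent. Algorithm 1 acts independently on the pairs, so
$$
D_{\rm KL}(p_0\|\widehat q)\ge j\,\ell(\alpha,\beta)\ge j\alpha(2-\log3)\gtrsim d/N .
$$
Finally, the event that none of the first $j'=j\wedge N$ pairs is bad gives
$$
\mathrm{TV}(p_0,\widehat q)\ge(1-\alpha)^{j'}-(1-3\alpha)^{j'}\gtrsim j'/N\gtrsim1\wedge d/N . \qquad∎
$$
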